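\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\Theta}
\newcommand{\fa}{\mathfrak{a}}
\newcommand{\fg}{\mathfrak{g}}
\newcommand{\fn}{\mathfrak{n}}
\newcommand{\fz}{\mathfrak{z}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\Sl}{\mathrm{Sl}}
\newcommand{\diag}{\mathrm{diag}}

\title{Controllability and control sets on homogeneous spaces\\ of semisimple Lie groups with finite center}
\author{Claude}
\date{Autonomous unpublished manuscript}

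\begin{document}
\maketitle

\begin{abstract}
We consider a semigroup $S$ with nonempty interior in a connected noncompact semisimple Lie group $G$ with finite center, and an arbitrary closed subgroup $L\subset G$. We prove that $S$ is transitive on $G/L$ if and only if $L$ acts minimally on the flag type of $S$ and on the opposite flag manifold, and the Jordan projection of some element of $L$ lies in an open convex cone $\Lambda(S)$ attached to $S$. This characterizes the homogeneous spaces of $G$ on which some proper semigroup with nonempty interior is transitive. The two minimality conditions are independent: we construct a subgroup of $\Sl(3,\Z)$ that is minimal on the projective plane but not on the dual plane. The criterion comes from a description of all control sets on $G/L$ and of their order. In this description $S$ enters only through $\Lambda(S)$ and a subgroup of $G$ read off from the control sets on the maximal compact subgroup.

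\medskip
\noindent\textbf{Keywords:} Controllability, control sets, semigroups, semisimple Lie groups, limit sets.

\noindent\textbf{MSC Classification:} 22E46, 22F30, 22E40, 93B05.
\end{abstract}

\section{Introduction}

This paper is about a semigroup $S$ with nonempty interior in a connected noncompact semisimple Lie group $G$ with finite center, acting on a homogeneous space $G/L$. The closed subgroup $L$ is arbitrary. It may be discrete, and $G/L$ need not be compact or of finite volume. The first question about this action is whether it is transitive. When $S$ is the semigroup of a right invariant control system satisfying the Lie algebra rank condition, this is the question of controllability on $G/L$ (see \cite{jk}). When the answer is negative, one asks for the control sets and their order.

Both questions are understood on flag manifolds, where the answer is governed by the flag type $\F_\T$ of $S$ (see \cite{sm93,smt,smo}). Patr\~ao and dos Santos \cite{ps} described the control sets on the maximal compact subgroup $K\simeq G/AN$, where a finite group $C(S)$ is needed besides the flag type. They obtained a partial description of the order in \cite{ps2}. Coverings of flag manifolds are treated in \cite{rsm} and regular adjoint orbits in \cite{rsv}. For general $L$, San Martin and Tonelli \cite{smt2} proved that transitivity of $S$ forces the action of $L$ on $\F_\T$ to be minimal and contractive. San Martin \cite{sm98} proved a converse for compression semigroups, under an additional assumption, and analyzed the connected subgroups that can occur. We know of no earlier criterion valid for all $S$ and $L$.

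The main result of this paper is such a criterion (see Theorem \ref{thm:trans}). Let $\F_\T^-$ be the flag manifold opposite to $\F_\T$, and let $\lambda$ be the Jordan projection. We attach to $S$ an open convex cone $\Lambda(S)$, and prove that
\[
S\text{ is transitive on }G/L\iff
\begin{cases}
L\text{ is minimal on }\F_\T\text{ and on }\F_\T^-,\\
\lambda(L)\cap\Lambda(S)\neq\emptyset.
\end{cases}
\]
From it we obtain the homogeneous spaces on which an invariant system with the rank condition can be controllable without being controllable on $G$ (see Theorem \ref{thm:spaces}). The condition on $\F_\T^-$ cannot be dropped. We construct a subgroup $L\subset\Sl(3,\Z)$ that contains a proximal element and is minimal on $\PP^2$, but is not minimal on the dual plane (see Theorem \ref{thm:oneside}). Hence minimality and contractivity on the flag type do not imply transitivity, even for the compression semigroup of the positive orthant.

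The criterion rests on a result that replaces the semigroup by a group. The flag type and the group $C(S)$ of \cite{ps} together determine a subgroup $P(S)$ of finite index in the parabolic subgroup $P_\T$. On every $G/L$, the control sets of $S$ correspond to the closures of the $P(S)$-orbits through certain fixed points selected by $\Lambda(S)$, and their order is reverse inclusion (see Theorem \ref{thm:order}). We also label these control sets by double cosets in a finite group (see Theorem \ref{thm:labels}) and find all pairs $(P(S),\Lambda(S))$ that occur (see Proposition \ref{prop:realize}). We do not address the computation of these invariants from the coefficients of a control system.

Several ingredients have precedents. The closure of the part of $\Lambda(S)$ in the closed Weyl chamber is Benoist's limit cone \cite{b97}, and cones of this kind also appear in \cite{smt}. The approximation of nilpotent elements by elliptic ones in Lemma \ref{lem:power} goes back to \cite{sm93}, and the lemma has analogues for linear systems on Lie groups \cite{ads,ds}. The finite groups in Theorem \ref{thm:labels} are versions of the sign groups of \cite{b05,gr}. Adding ping-pong generators one at a time is a method of Margulis and Soifer \cite{ms}, and Dey and Hurtado \cite{dh} constructed infinitely generated discrete groups with full limit set. The new difficulty here is to fill one limit set while keeping a hole in the other.

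The paper is arranged as follows. Section \ref{sec:prelim} fixes notation and lists the known facts that we use. In Section \ref{sec:main} we first construct the two invariants and describe the control sets. We then prove the transitivity criterion, construct the subgroup of $\Sl(3,\Z)$ and label the control sets. The section ends with examples.

\section{Preliminaries}\label{sec:prelim}

References for Subsection \ref{sub:semi} are \cite{psm,ps}. For Subsection \ref{sub:hom} see \cite{knapp,w,sm93,smt}.

\subsection{Semigroups and control sets}\label{sub:semi}

Let $X=G/L$. A semigroup $S\subset G$ is \emph{transitive} on $X$ if $Sx=X$ for all $x\in X$. If $s\in\mathrm{int}\,S$, then $sS\subset\mathrm{int}\,S$. So a semigroup with nonempty interior is transitive if and only if its interior is. Transitivity sets also depend only on the interior, and we work with open semigroups from now on.

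If $S$ is open, then so are $Sx$ and $S^{-1}x$. A point $x$ is \emph{self-accessible} if $x\in Sx$. Its \emph{control set} is then $\D(x)=\cl(Sx)\cap S^{-1}x$, with \emph{transitivity set} $Sx\cap S^{-1}x$. As in \cite{ps}, control sets are by definition the sets of this form. They are partially ordered: for self-accessible $x$ and $y$,
\[
\D(x)\leq\D(y)\iff y\in Sx.
\]
A group acts \emph{minimally} on a space if all its orbits are dense.

\subsection{Homogeneous spaces}\label{sub:hom}

\subsubsection{Parabolic subgroups}

Throughout, $G$ is connected, noncompact and semisimple, with finite center. Fix an Iwasawa decomposition $G=KAN$, with Weyl chamber $\fa^+\subset\fa$, positive roots $\Pi^+$, simple roots $\Sigma$ and opposite nilpotent group $N^-$. Let $M$ and $M_*$ be the centralizer and the normalizer of $\fa$ in $K$, and $M_0$ their identity component. The groups $W=M_*/M$, $C=M/M_0$ and $M_*/M_0$ are finite. For other groups, a superscript $0$ denotes the identity component.

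Given $\T\subset\Sigma$, let $W_\T$ be the group generated by the reflections in $\T$. Let $\fa_\T$ be the common kernel of the roots in $\T$, and $Z_\T$ its centralizer in $G$. Let $\Pi^+_\T$ be the set of positive roots that do not vanish on $\fa_\T$. The nilpotent groups with roots $\Pi_\T^+$ and $-\Pi_\T^+$ are $N_\T$ and $N_\T^-$. Put
\[
P_\T=Z_\T N_\T,\qquad P_\T^-=Z_\T N^-_\T,\qquad \F_\T=G/P_\T,\qquad \F^-_\T=G/P_\T^-.
\]
We use the following standard facts.
\begin{enumerate}
\item[(P1)] $G=N^-M_*AN$. Multiplication is a diffeomorphism of $N_\T^-\times Z_\T\times N_\T$ onto an open dense set $\Omega_\T$, whose complement is the zero set of a polynomial in the entries of $\Ad(g)$. Both $M_*\cap\Omega_\T$ and $M_*\cap Z_\T$ equal the preimage of $W_\T$.
\item[(P2)] $Z_\T=MZ_\T^0$. Every closed subgroup containing $M_0AN$ lies between $Z_\T^0N_\T$ and $P_\T$, for a unique $\T$. The same holds with $N^-$, $N_\T^-$ and $P^-_\T$.
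\item[(P3)] The centralizer of $H\in\fa$ is $G_H=MG_H^0$. The group $G_H^0$ contains a representative in $M_*$ of each root reflection that fixes $H$. If no root in $\Pi^+_\T$ vanishes at $H$, then $G_H\subset Z_\T$.
\end{enumerate}

\subsubsection{Jordan decomposition}

Every $g\in G$ can be written as $g=e\exp(H_g)\exp(Y)$. Here $e$ lies in a compact subgroup, $H_g$ is \emph{hyperbolic} (that is, conjugate to an element of $\fa$), $Y$ is nilpotent, $[H_g,Y]=0$, and $\Ad(e)$ fixes $H_g$ and $Y$. The \emph{Jordan projection} $\lambda(g)$ is the element of $\cl\,\fa^+$ conjugate to $H_g$. The centralizer of $e$ and $H_g$ is reductive in $\fg$. So if $Y\neq0$, the Jacobson--Morozov theorem places $Y$ in a subalgebra isomorphic to $\mathfrak{sl}(2,\R)$ that centralizes $e$ and $H_g$.

In Subsection \ref{sub:labels} we call a subgroup $J\subset G$ \emph{algebraic} if it is the preimage under $\Ad$ of a real algebraic group. The Lie algebra of such a group contains $H_g$ for each $g\in J$. Its maximal abelian subalgebras of hyperbolic elements are conjugate under $J^0$ (see \cite{mostow}). The orbits of $P_\T$ on $G/J$ are locally closed, since they come from a semialgebraic action.

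\subsubsection{Control sets on flag manifolds and on $K$}

Every nonempty open semigroup meets a conjugate of $\exp\fa^+$ (see \cite{sm93,smt}). Suppose that $S$ meets $\exp\fa^+$, and let $b$ and $b_0$ be the origins of $G/MAN$ and $G/AN\simeq K$. Then $\D(b)$ and $\D(b_0)$ are invariant control sets, with transitivity sets $Sb$ and $Sb_0$. The \emph{flag type} $\T(S)$ of \cite{smt} and the group $C(S)$ of \cite{ps} are given by
\begin{equation}\label{eq:old}
W_{\T(S)}=\{w\in W: wb\in Sb\},\qquad C(S)=\{m\in M: mb_0\in Sb_0\}/M_0.
\end{equation}
The manifold $\F_{\T(S)}$ is also called the flag type. In \cite{ps} the group $G$ is assumed to have a complexification. We do not need this, and take (\ref{eq:old}) as the definition of $C(S)$.

\section{Main Results}\label{sec:main}

In this section $S\subset G$ is a nonempty open semigroup, and the Iwasawa decomposition is chosen so that $S$ meets $\exp\fa^+$.

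\subsection{The group and the cone of a semigroup}

We begin by comparing an element with its hyperbolic part.

\begin{lemma}\label{lem:power}
Let $g\in G$ and $H=H_g$.
\begin{enumerate}
\item If $g\in S$, then $\exp(\tau H)\in S$ for some $\tau>0$.
\item If $\exp(\tau H)\in S$ for some $\tau>0$, then for all $z,z'\in G_H^0$ there is $k\geq1$ with $zg^kz'\in S$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g=e\exp(H)\exp(Y)$. A nilpotent element of $\mathfrak{sl}(2,\R)$ is a limit of elliptic ones. Hence, if $g\in S$, then $S$ contains an element $g'=e'\exp H$, where $e'$ centralizes $H$ and lies in a compact subgroup. There is $k\geq2$ with $(e')^{-k}$ so close to $1$ that $(e')^{-k}g'\in S$. Then $\exp(kH)=((e')^{-k}g')(g')^{k-1}\in S$. This proves item 1.

For item 2, the set of $\tau>0$ with $\exp(\tau H)\in S$ is a nonempty open semigroup, so it contains all large $\tau$. Replacing $g$ by a power, we may assume that $h=\exp H\in S$ and $e\in G_H^0$. Take a symmetric neighborhood $V$ of $1$ in $G_H^0$ with $Vh\subset S$. Then $V^kh^k\subset S$ for all $k\geq 1$. There is $Y_0$ commuting with $H$ such that $[Y_0,Y]=Y$, and
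\[
\exp(kY)=\exp((\log k)Y_0)\exp(Y)\exp(-(\log k)Y_0).
\]
The powers of $e$ stay in a compact subset of $G_H^0$. So $ze^k\exp(kY)z'$ is a product of $O(\log k)$ elements of $V$. For large $k$ it belongs to $V^k$, and then $zg^kz'\in V^kh^k\subset S$.
\end{proof}

\begin{definition}
We put
\[
M_*(S)=\{u\in M_*: uA\cap S\neq\emptyset\},\qquad
\Lambda(S)=\{H\in\fa:\exp(\tau H)\in S\text{ for some }\tau>0\}.
\]
\end{definition}

The set $\Lambda(S)$ is an open cone that meets $\fa^+$. It is convex, because $H\in\Lambda(S)$ implies that $\exp(\tau H)\in S$ for all large $\tau$. By Lemma \ref{lem:power},
\begin{equation}\label{eq:GH}
G_H^0\subset SA\cap AS\qquad\text{for all }H\in\Lambda(S).
\end{equation}

\begin{proposition}\label{prop:group}
Let $\T=\T(S)$. The set $M_*(S)$ is a group, its image in $W$ is $W_\T$, and $(M\cap M_*(S))/M_0=C(S)$. The groups
\[
Z(S)=(M\cap M_*(S))Z_\T^0,\qquad P(S)=Z(S)N_\T,\qquad P^-(S)=Z(S)N_\T^-
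\]
satisfy $M_*\cap Z(S)=M_*(S)$ and
\[
SA\,P(S)=SA,\qquad P^-(S)\,AS=AS,\qquad ASA=N_\T^-Z(S)N_\T.
\]
In particular $P(S)\subset SA$, $P^-(S)\subset AS$ and $S\subset N_\T^-Z(S)N_\T$.
\end{proposition}

\begin{proof}
Let $Q=\{g:SAg=SA\}$ and $Q^-=\{g:gAS=AS\}$. These subgroups are closed, because $SA$ and $AS$ are open. Both open sets contain $1$, so $Q\subset SA$ and $Q^-\subset AS$. If $J\subset SA$ is a subgroup with $AJ=JA$, then $SAJ=SJA\subset SA$, and hence $J\subset Q$. The same remark applies to $AS$ and $Q^-$.

Take $h\in S\cap\exp\fa^+$. If $n\in N$, then $h^{-k}nh^k\to1$. So $nh^k=h^{k-1}\cdot h(h^{-k}nh^k)\in S$ for large $k$. Thus $N\subset SA$, and similarly $N^-\subset AS$. Together with (\ref{eq:GH}), this gives $M_0AN\subset Q$ and $M_0AN^-\subset Q^-$.

Since $M_*$ normalizes $A$,
\[
M_*(S)=M_*\cap SA=M_*\cap AS=M_*\cap ASA.
\]
This is a semigroup containing $M_0$, and so it is a group, because $M_*/M_0$ is finite. By the remark above, $M_*\cap Q=M_*(S)=M_*\cap Q^-$. By (P2), $Q$ and $Q^-$ are open subgroups of some $P_{\T_1}$ and $P^-_{\T_2}$. The image of $M_*(S)$ in $W$ is both $W_{\T_1}$ and $W_{\T_2}$, so $\T_1=\T_2$.

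As $SAN=SA$, for $u\in M_*$ we have $ub_0\in Sb_0$ if and only if $u\in M_*(S)$, and $ub\in Sb$ if and only if $u\in M_*(S)M$. By (\ref{eq:old}), $\T_1=\T$ and $C(S)$ is as stated. Now (P2) gives $Q=P(S)$ and $Q^-=P^-(S)$.

Finally, $ASA$ contains $1$ and is invariant under $Q^-$ on the left and $Q$ on the right. So it contains $Q^-Q$. By (P1) it is contained in $N^-M_*(S)AN\subset Q^-Q$.
\end{proof}

From now on $\T=\T(S)$, unless another choice is stated. We say that $f\in G$ is \emph{adapted} to $S$ if $f\in SA$ and $f^{-1}\in AS$. All elements of $Z(S)$ are adapted.

\begin{lemma}\label{lem:cone}
\begin{enumerate}
\item If $f$ is adapted, $H\in\fa$ and $f\exp(H)f^{-1}\in S$, then $H\in\Lambda(S)$.
\item The cone $\Lambda(S)$ is $W_\T$-invariant, and every root in $\Pi_\T^+$ is positive on it.
\item A simple root belongs to $\T$ if and only if it vanishes somewhere on $\Lambda(S)$. If $\T=\Sigma$, then $S=G$.
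\end{enumerate}
\end{lemma}

\begin{proof}
Take $a,a'\in A$ with $fa\in S$ and $a'f^{-1}\in S$. If $H'\in\fa$ is close to $H$, then $f\exp(kH')f^{-1}\in S$ for all $k\geq1$. So $a'\exp(kH')a\in S$, which gives $H'+\frac1k\log(aa')\in\Lambda(S)$. Thus $H$ is interior to $\cl\,\Lambda(S)$. As $\Lambda(S)$ is open and convex, $H\in\Lambda(S)$.

Item 1, applied to $f\in M_*(S)$, gives the invariance under $W_\T$. If a root vanishes at some $H\in\Lambda(S)$, then its reflection belongs to $W_\T$, by (P3) and (\ref{eq:GH}). So this root vanishes on $\fa_\T$. Since $\Lambda(S)$ is convex and meets $\fa^+$, item 2 follows.

The barycenter of a $W_\T$-orbit in $\Lambda(S)$ belongs to $\Lambda(S)\cap\fa_\T$. With item 2, this proves the first claim of item 3. If $\T=\Sigma$, the barycenter is $0$. Then $1\in S$, and so $S=G$.
\end{proof}

Consider the set
\[
\mathcal R(S)=\{t\in G: H_t\in\Ad(Z_\T)\Lambda(S)\}.
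\]
By (P3) it is contained in $Z_\T$. It is invariant under positive powers and under conjugation by $Z_\T$. By Lemma \ref{lem:cone}, if $t\in\mathcal R(S)$ and $n\in N_\T^-$, then $t^knt^{-k}\to1$.

\begin{proposition}\label{prop:adapted}
\begin{enumerate}
\item If $t\in\mathcal R(S)$, $f_1\in SA$ and $f_2\in AS$, then $f_1t^kf_2\in S$ for some $k\geq1$.
\item Every $s\in S$ can be written as $s=ftf^{-1}$, with $f$ adapted and $H_t=\lambda(s)\in\Lambda(S)$.
\end{enumerate}
In particular, $\Lambda(S)\cap\cl\,\fa^+$ is the set of positive multiples of elements of $\lambda(S)$.
\end{proposition}

\begin{proof}
By (P2), $t=zt_1z^{-1}$ with $z\in Z_\T^0$ and $H_{t_1}\in\Lambda(S)$. By Proposition \ref{prop:group}, $f_1z=s_1a_1$ and $z^{-1}f_2=a_2s_2$, with $s_i\in S$ and $a_i\in A$. Lemma \ref{lem:power} gives $k$ with $a_1t_1^ka_2\in S$. This proves item 1.

For item 2, let $H=\lambda(s)$ and choose $f$ with $H_s=\Ad(f)H$. By Lemma \ref{lem:power}, the open semigroup $S'=f^{-1}Sf$ contains $\exp(\tau H)$ for some $\tau>0$. Hence it meets $\exp\fa^+$. By Proposition \ref{prop:group} applied to $S'$, we have $N^-A\subset AS'$ and $AN\subset S'A$. So
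\[
N^-Af^{-1}S\subset AS'f^{-1}S\subset Af^{-1}S.
\]
The nonempty open set $Af^{-1}SA$ is therefore invariant under $N^-$ on the left and $AN$ on the right. It meets the dense set $N^-MAN$, so it contains some $m\in M$. This means that $fm\in SA$. As $m$ centralizes $\fa$, we may replace $f$ by $fm$ and assume that $f\in SA$.

In the same way $SfAN\subset SfS'A\subset SfA$, and so $ASfA$ contains some $m'\in M$. This means that $m'f^{-1}\in AS$. Then $m'=(m'f^{-1})f\in ASA$, so $m'\in M_*(S)$ and $f^{-1}\in(m')^{-1}AS=AS$. Thus $f$ is adapted, and $H\in\Lambda(S)$ by Lemma \ref{lem:cone}.
\end{proof}

There are no further restrictions on the two invariants.

\begin{proposition}\label{prop:realize}
Let $\T\subset\Sigma$ be arbitrary and let $Z$ be a group with $Z_\T^0\subset Z\subset Z_\T$. Let $\Lambda\subset\fa$ be a nonempty, open, convex, $W_\T$-invariant cone on which the roots in $\Pi_\T^+$ are positive. Then there is an open semigroup $S$, meeting $\exp\fa^+$, with $\T(S)=\T$, $Z(S)=Z$ and $\Lambda(S)=\Lambda$.
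\end{proposition}

\begin{proof}
For $z\in(K\cap Z)\exp(H)(K\cap Z)$, with $H\in\fa$, let $\mu(z)$ be the convex hull of $W_\T H$. By Kostant's convexity theorem \cite{kostant}, $\mu(z)$ is the set of logarithms of the Iwasawa $A$-components of the elements of $z(K\cap Z)$. It follows that $\mu(zz')\subset\mu(z)+\mu(z')$ for $z,z'\in Z$.

By (P1) there are open neighborhoods $V\subset N_\T$ and $V^-\subset N_\T^-$ of $1$, and compact sets $E\subset Z$ and $E'\subset N_\T$, such that $V^2V^-\subset N_\T^-EE'$. Take $H_0\in\Lambda\cap\fa_\T$ and consider the open subset
\[
Z_+=\{z\in Z:\mu(z)\subset H_0+\Lambda\}
\]
of $Z$. After replacing $H_0$ by a large multiple, we have $H_0+\mu(e)\subset\Lambda$ for all $e\in E$, and $z^{-1}E'z\subset V$ for all $z\in Z_+$. The first property gives $Z_+EZ_+\subset Z_+$. Therefore
\[
(N_\T^-Z_+V^2)(V^-Z_+V)\subset N_\T^-Z_+EE'Z_+V\subset N_\T^-Z_+V^2.
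\]
So the open semigroup $S$ generated by $V^-Z_+V$ satisfies $Z_+\subset S\subset N_\T^-Z_+N_\T$. By (P1), $S\cap A=\exp(H_0+\Lambda)$ and $M_*(S)=M_*\cap Z$. The cone $\Lambda$ meets $\fa^+$, since it is open and each of its $W_\T$-orbits meets $\cl\,\fa^+$. All the claims follow.
\end{proof}

\subsection{Control sets and their order}

Let $X=G/L$, where $L$ is any closed subgroup, and define
\[
X_S=\{x\in X: tx=x\text{ for some }t\in\mathcal R(S)\}.
\]
This set is $Z_\T$-invariant and depends on $S$ only through $\Lambda(S)$. Item 1 of Proposition \ref{prop:adapted}, with $f_2=1$ or $f_1=1$, gives
\begin{equation}\label{eq:orbits}
P(S)x\subset Sx\quad\text{and}\quad P^-(S)x\subset S^{-1}x\qquad\text{for all }x\in X_S.
\end{equation}
In particular the points of $X_S$ are self-accessible. The next theorem describes the ordered set of control sets in terms of $X_S$ and $P(S)$ alone.

\begin{theorem}\label{thm:order}
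Every control set of $S$ on $X$ is $\D(x)$ for some $x\in X_S$. For $x,y\in X_S$ the following conditions are equivalent:
\begin{enumerate}
\item $\D(x)\leq\D(y)$;
\item $y\in N_\T^-Z(S)N_\T\,x$;
\item $y\in\cl(P(S)x)$.
\end{enumerate}
Hence $\D(x)\mapsto\cl(P(S)x)$ is a bijection from the control sets onto the closures of the $P(S)$-orbits that meet $X_S$. It takes the order of control sets to reverse inclusion.
\end{theorem}

\begin{proof}
Let $y$ be fixed by $s\in S$, and write $s=ftf^{-1}$ as in Proposition \ref{prop:adapted}. Then $x=f^{-1}y$ is fixed by $t\in\mathcal R(S)$. There are $k$ and $l$ with $ft^k\in S$ and $t^lf^{-1}\in S$. These elements take $x$ to $y$ and $y$ to $x$. So $\D(y)=\D(x)$.

Now let $x,y\in X_S$. Condition 1 implies condition 2, by Proposition \ref{prop:group}. Suppose that $ny=px$, with $n\in N_\T^-$ and $p\in P(S)$. Take $t\in\mathcal R(S)$ fixing $y$. After passing to a power, $t\in Z_\T^0$. Then $t^kpx=(t^knt^{-k})y\to y$, which gives condition 3. Finally, if condition 3 holds, the neighborhood $S^{-1}y$ of $y$ meets $P(S)x$. By (\ref{eq:orbits}) it meets $Sx$, and so $y\in Sx$.
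\end{proof}

\subsection{Transitive semigroups}

We can now prove the criterion. The necessity of minimality is due to \cite{smt2}, and we include a short proof of it.

\begin{theorem}\label{thm:trans}
Let $L\subset G$ be a closed subgroup and $\T=\T(S)$. Then $S$ is transitive on $G/L$ if and only if
\begin{enumerate}
\item $L$ acts minimally on $\F_\T$ and on $\F_\T^-$, and
\item $\lambda(\gamma)\in\Lambda(S)$ for some $\gamma\in L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that both conditions hold. By the second one, some conjugate $g\gamma g^{-1}$ belongs to $\mathcal R(S)$. So $x=gL\in X_S$.

The map $G/P_\T^0\to\F_\T$ is a finite normal covering. Its total space is compact and connected, and its deck transformations commute with $G$. A minimal set of $L$ in $G/P_\T^0$ projects onto $\F_\T$, so its images under the deck transformations cover $G/P_\T^0$. These finitely many images are minimal sets, and hence are equal or disjoint. By connectedness, $L$ is minimal on $G/P_\T^0$. Thus $Lg^{-1}P_\T^0$ is dense in $G$, and $P(S)x$ is dense in $G/L$. The same argument shows that $P^-(S)x$ is dense.

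Let $y,y'\in G/L$. By (\ref{eq:orbits}), the open set $Sy$ meets $S^{-1}x$, and the open set $S^{-1}y'$ meets $Sx$. Hence $x\in Sy$ and $y'\in Sx$. So $S$ is transitive.

Conversely, suppose that $S$ is transitive. Then $S\cap L\neq\emptyset$, and condition 2 follows from Proposition \ref{prop:adapted}. Let $b_\T$ be the origin of $\F_\T$ and take $h\in S\cap\exp\fa^+$. If $\xi\in\cl(Sb_\T)$, then the neighborhood $S^{-1}h\xi$ of $\xi$ meets $Sb_\T$. So $h\xi\in Sb_\T\subset N_\T^-b_\T$. Thus $h\,\cl(Sb_\T)$ is a compact subset of $N_\T^-b_\T$, and the sets $h^kSb_\T$ shrink to $b_\T$.

Since $S^{-1}$ is also transitive, $LgS=G$ for all $g\in G$. So every $L$-orbit in $\F_\T$ meets $gh^kSb_\T$, for all $g$ and $k$. Letting $k\to\infty$, we see that its closure contains every point $gb_\T$. The same argument, with $S^{-1}$ and $h^{-1}$ in place of $S$ and $h$, gives minimality on $\F_\T^-$.
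\end{proof}

Given $\mathcal U\subset\fg$, the right invariant control system with control range $\mathcal U$ has as its semigroup the one generated by the elements $\exp(\tau X)$, with $\tau\geq0$ and $X\in\mathcal U$. The system is controllable on $G/L$ if this semigroup is transitive.

\begin{theorem}\label{thm:spaces}
For a closed subgroup $L\subset G$, the following conditions are equivalent.
\begin{enumerate}
\item Some proper semigroup of $G$ with nonempty interior is transitive on $G/L$.
\item Some right invariant system, whose control range is compact, convex and has nonempty interior in $\fg$, is controllable on $G/L$ but not on $G$.
\item There is $\alpha\in\Sigma$ such that $L$ acts minimally on $\F_{\Sigma\setminus\{\alpha\}}$ and on $\F^-_{\Sigma\setminus\{\alpha\}}$, and $\alpha(\lambda(\gamma))>0$ for some $\gamma\in L$.
\end{enumerate}
\end{theorem}

\begin{proof}
Condition 2 clearly implies condition 1. If a proper open semigroup $S$ is transitive, there is $\alpha\in\Sigma\setminus\T(S)$, by Lemma \ref{lem:cone}. This root satisfies condition 3, by Theorem \ref{thm:trans} and Lemma \ref{lem:cone}.

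Assume condition 3, and put $\T=\Sigma\setminus\{\alpha\}$ and $H=\lambda(\gamma)$. The roots in $\Pi_\T^+$ are positive on $W_\T H$. In the chart $\fn_\T^-\simeq N_\T^-b_\T$ of $\F_\T$, each element of $W_\T H$ induces a linear vector field, which is symmetric and negative definite for the Cartan inner product. The elements of $\fg$ whose vector fields point strictly inward along the unit sphere of this chart form an open convex set. This set therefore contains a compact convex neighborhood $\mathcal U$ of $W_\T H$.

Let $S$ be the interior of the semigroup of the system with range $\mathcal U$. Then $W_\T H\subset\Lambda(S)$, and in particular $S$ meets $\exp\fa^+$. The system preserves the unit ball of the chart. So it is not controllable on $G$, and $S\subset\Omega_\T$. By (P1), $\T(S)\subset\T$. The barycenter of $W_\T H$ lies in $\Lambda(S)\cap\fa_\T$, so $\T\subset\T(S)$ by Lemma \ref{lem:cone}. By Theorem \ref{thm:trans}, $S$ is transitive on $G/L$.
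\end{proof}

\subsection{Minimality on one side only}

In this subsection we show that minimality on $\F_\T$ does not imply minimality on $\F_\T^-$. We build a group generated by involutions whose axes are dense among the lines of $\PP^2$, while the translates of a fixed disc fail to cover the plane. The center of each new involution lies near its axis and must avoid the translates of the disc obtained so far. The main point is therefore to prevent these translates from covering a line.

Vectors of $\R^3$ are columns, covectors are rows, and norms are Euclidean or operator norms. The \emph{line of} a nonzero covector $m$ is $\PP(\ker m)$. The distance in $\PP^2$ is the sine of the angle. For an invertible matrix $g$ put
\[
\rho(g)=\|{\wedge^2g}\|/\|g\|^2\leq1.
\]
For a set $\Gamma$ of invertible matrices, let $\overline\Gamma$ be the closure of $\{\gamma/\|\gamma\|:\gamma\in\Gamma\}$. Let $\partial\Gamma\subset\PP^2$ be the compact set formed by the images of the rank one elements of $\overline\Gamma$. Fix a closed disc $B$ in an affine chart of $\PP^2$, and define
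\[
Y(\Gamma)=\{[v]\in\PP^2: Tv\neq0\text{ and }[Tv]\notin B\text{ for all }T\in\overline\Gamma\}.
\]
This set is open. If $\Gamma$ is a group, it is $\Gamma$-invariant and disjoint from $B$. A nonzero covector $m$ is \emph{$\Gamma$-reduced} if $\|m\gamma\|\geq\|m\|$ for all $\gamma\in\Gamma$.

\begin{definition}
A subgroup $\Gamma\subset\Sl(3,\Z)$ is \emph{sparse} if
\begin{enumerate}
\item[(S1)] $\sum_{\gamma\in\Gamma}\rho(\gamma)<\infty$;
\item[(S2)] $\partial\Gamma$ has zero length (one-dimensional Hausdorff measure);
\item[(S3)] the line of every $\Gamma$-reduced covector meets $Y(\Gamma)$.
\end{enumerate}
A \emph{flag} is a pair $(p,\ell)$ of a unit vector and a unit covector with $\ell p=0$. It is \emph{free} for $\Gamma$ if $[p]\in Y(\Gamma)$ and there is $c\in(0,1]$ such that
\begin{equation}\label{eq:free}
|\ell\gamma p|\geq c\|\gamma\|\qquad\text{for all }\gamma\in\Gamma\setminus\{1\}.
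\end{equation}
\end{definition}

The trivial group is sparse, because $B$ contains no line. By (S1), a limit of $\gamma_j/\|\gamma_j\|$ with distinct $\gamma_j\in\Gamma$ has rank one.

\begin{lemma}\label{lem:free}
Let $\Gamma$ be sparse and let $\mathcal V$ be a nonempty open set of lines. Then there is a nonempty open set of free flags $(p,\ell)$ such that the line of $\ell$ belongs to $\mathcal V$.
\end{lemma}

\begin{proof}
The orbit of a nonzero integer covector has a shortest element. By (S3) and the invariance of $Y(\Gamma)$, every rational line meets $Y(\Gamma)$. So the lines that meet $Y(\Gamma)$ form an open dense set. By (S2), so do the lines that miss $\partial\Gamma$. Hence there is a nonempty open set of flags such that $[p]\in Y(\Gamma)$ and the line of $\ell$ belongs to $\mathcal V$ and misses $\partial\Gamma$.

For these flags, $\ell Tp\neq0$ whenever $T\in\overline\Gamma$ has rank one. By compactness, on a neighborhood of one of them the inequality in (\ref{eq:free}) holds with a uniform $c$, for all $\gamma$ outside a fixed finite set. Each remaining $\gamma\neq1$ is not a scalar matrix. So the equation $\ell\gamma p=0$ defines a closed nowhere dense set of flags. It suffices to remove these finitely many sets.
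\end{proof}

\begin{lemma}\label{lem:step}
Let $\Gamma$ be sparse and let $(p,\ell)$ be a free flag. Let $r_k=t_kp_k\ell_k-I$ be involutions in $\Sl(3,\Z)$, where $p_k\to p$ and $\ell_k\to\ell$ have norm one and $t_k\to+\infty$. Then the group $\Gamma_k$ generated by $\Gamma$ and $r_k$ is sparse for all large $k$.
\end{lemma}

\begin{proof}
Put $\Gamma^\times=\Gamma\setminus\{1\}$. Let $\mathcal W_k$ be the set of products
\[
w=r_k\gamma_1r_k\cdots\gamma_{n-1}r_k,\qquad n\geq1,\quad\gamma_i\in\Gamma^\times.
\]
Then $\Gamma_k=\Gamma\cup\Gamma\mathcal W_k\Gamma$. By (\ref{eq:free}), $\|Tp\|\geq c$ and $\|\ell T\|\geq c$ for all $T\in\overline\Gamma$.

\medskip\noindent\emph{Step 1: ping-pong.} Let $0<\varepsilon\leq c/2$. Let $\mathcal A_\varepsilon$ be the set of $v\neq0$ with $|\ell v|\geq\varepsilon\|v\|$. Let $\mathcal B_\varepsilon$ be the set of $v\neq0$ such that $v/\|v\|$ is within $\varepsilon$ of $p$ or $-p$. By (\ref{eq:free}),
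\begin{equation}\label{eq:pp}
|\ell\gamma v|\geq\tfrac c2\|\gamma\|\|v\|\qquad(\gamma\in\Gamma^\times,\ v\in\mathcal B_\varepsilon).
\end{equation}
So $\Gamma^\times\mathcal B_\varepsilon\subset\mathcal A_\varepsilon$. Since $r_k/t_k\to p\ell$, for large $k$ we have $r_k\mathcal A_\varepsilon\subset\mathcal B_\varepsilon$, and $\|r_kv\|\geq\frac\varepsilon2t_k\|v\|$ on $\mathcal A_\varepsilon$. Thus $w\mathcal A_\varepsilon\subset\mathcal B_\varepsilon$ for all $w\in\mathcal W_k$. Taking $\varepsilon=c/2$ we also get
\begin{equation}\label{eq:normw}
\|w\|\geq(c^2t_k/8)^n\prod_i\|\gamma_i\|.
\end{equation}

As $\varepsilon$ is arbitrary, every accumulation point of a sequence $w_k/\|w_k\|$, with $w_k\in\mathcal W_k$, has image $\R p$. The same argument for the transposes shows that its rows are multiples of $\ell$. So there are numbers $\delta_k\to0$ such that $w/\|w\|$ is within $\delta_k$ of $p\ell$ or $-p\ell$, for all $w\in\mathcal W_k$. We assume that $\delta_k\leq c^2/4$. Then
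\begin{equation}\label{eq:norm3}
\|\gamma w\gamma'\|\geq\tfrac{c^2}2\|\gamma\|\|w\|\|\gamma'\|\qquad(\gamma,\gamma'\in\Gamma,\ w\in\mathcal W_k).
\end{equation}

\medskip\noindent\emph{Step 2: condition} (S1). For large $k$ we have $\|{\wedge^2r_k}\|=\|r_k^{-1}\|=\|r_k\|\leq2t_k$. By (\ref{eq:normw}) and (\ref{eq:norm3}),
\[
\rho(\gamma w\gamma')\leq\frac4{c^4}\Big(\frac{128}{c^4t_k}\Big)^n\rho(\gamma)\rho(\gamma')\prod_i\rho(\gamma_i).
\]
Let $R=\sum_{\gamma\in\Gamma}\rho(\gamma)$. The sum of $\rho$ over the words $\gamma w\gamma'$ with $n$ letters $r_k$ is at most
\begin{equation}\label{eq:sum}
\frac{4R}{c^4}\Big(\frac{128R}{c^4t_k}\Big)^n.
\end{equation}
For large $k$ this is summable in $n$.

\medskip\noindent\emph{Step 3: condition} (S2). Fix a large $k$, and put $U=\PP(\mathcal B_{c/2})$ and $E=\partial(\mathcal W_k\Gamma)$. Each matrix $w\gamma'/(\|w\|\|\gamma'\|)$ is within $\delta_k$ of a matrix $p\ell'$ with $\|\ell'\|\geq c$. So $E\subset U$.

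Let $\Gamma'$ be $\Gamma$ or $\Gamma^\times$. Consider a rank one limit $T$ of the normalized products $\gamma_jg_j$, with $\gamma_j\in\Gamma'$ and $g_j\in\mathcal W_k\Gamma$. Passing to a subsequence, we may assume that $\gamma_j/\|\gamma_j\|\to T_1$, that $g_j/\|g_j\|\to T_2$, and that the $\gamma_j$ are all distinct or all equal. By (\ref{eq:norm3}), $T$ is a multiple of $T_1T_2$. In the first case the image of $T$ is in $\partial\Gamma$, and in the second it is in $\Gamma'E$. Since $\mathcal W_k\Gamma=r_k(\Gamma\cup\Gamma^\times\mathcal W_k\Gamma)$, we obtain
\[
\partial\Gamma_k\subset\partial\Gamma\cup\Gamma E,\qquad E\subset r_k(\partial\Gamma\cup\Gamma^\times E).
\]
The countable union $\Gamma_k\partial\Gamma$ has zero length. By iterating these inclusions we see that, for each $n\geq1$, the rest of $\partial\Gamma_k$ is covered by the sets $gU$, where $g=\gamma w\gamma'$ has $n$ letters $r_k$ and $\gamma'\neq1$. For such $g$ and $[v]\in U$, Step 1 and (\ref{eq:pp}) give
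\[
\|gv\|\geq(c^2/2-\delta_k)\|\gamma\|\|w\|\|\gamma'\|\|v\|\geq\tfrac{c^2}4\|g\|\|v\|.
\]
So the diameter of $gU$ is at most $16c^{-4}\rho(g)$. By (\ref{eq:sum}), the sum of these diameters tends to zero as $n\to\infty$. This proves (S2).

\medskip\noindent\emph{Step 4: points of $Y(\Gamma_k)$.} We claim that $[v_k]\in Y(\Gamma_k)$ for all large $k$, in each of the following two cases, and likewise along subsequences:
\begin{enumerate}
\item[(a)] $[v_k]\to[v]\in Y(\Gamma)$, and $\ell\gamma v\neq0$ for all $\gamma\in\Gamma$;
\item[(b)] $[v_k]\to[p]$ and $[r_kv_k]\to[p]$.
\end{enumerate}
By Step 1, an accumulation point of a sequence $T_k\in\overline{\Gamma_k}$ either belongs to $\overline\Gamma$ or is a nonzero multiple of $(Tp)(\ell T')$, with $T,T'\in\overline\Gamma$. Note that $[Tp]\notin B$, because $[p]\in Y(\Gamma)$.

In case (a) we have $\ell T'v\neq0$ for all $T'\in\overline\Gamma$. Indeed, if $T'$ is not a multiple of an element of $\Gamma$, then it has rank one, and both $\ell T'$ and $T'v$ are nonzero. So every accumulation point takes $v$ to a nonzero vector whose direction is outside the closed set $B$. The claim follows by compactness.

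In case (b) put $\Delta_k=\Gamma\cup\Gamma\mathcal W_k\Gamma^\times$. For sequences $T_k\in\overline{\Delta_k}$, the matrix $T'$ above satisfies $|\ell T'p|\geq c$. The same argument, with $p$ in place of $v$, shows that $[v_k]$ and $[r_kv_k]$ belong to $Y(\Delta_k)$ for large $k$. Since $\Gamma_k=\Delta_k\cup\Delta_kr_k$, the claim follows.

\medskip\noindent\emph{Step 5: condition} (S3). Suppose that, along a subsequence, there are unit $\Gamma_k$-reduced covectors $m_k$ whose lines miss $Y(\Gamma_k)$. We may assume that $m_k\to m$. Then $m$ is $\Gamma$-reduced, so its line contains an interval of points of $Y(\Gamma)$.

If $m$ is not proportional to any $\ell\gamma$, with $\gamma\in\Gamma$, then all but countably many points $[v]$ of this interval satisfy $\ell\gamma v\neq0$ for all $\gamma$. Such a point is a limit of points on the lines of the $m_k$. This contradicts case (a).

So $m\gamma$ is proportional to $\ell$ for some $\gamma\in\Gamma$. The covectors $m'_k=m_k\gamma/\|m_k\gamma\|$ converge to $\pm\ell$, and their lines also miss $Y(\Gamma_k)$. As $m_k$ is $\Gamma_k$-reduced, $\|m'_kr_k\|\geq\kappa$, where $\kappa=1/\|\gamma\|$. Choose an orthonormal basis $a_k,b_k$ of $\ker m'_k$ with $a_k\to p$. Since $\det r_k=1$ and $r_k^{-1}=r_k$,
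\[
\|r_ka_k\wedge r_kb_k\|=\|m'_kr_k\|\geq\kappa.
\]
Choose positive numbers $\eta_k\to0$ with $\eta_k\geq\|a_k-p_k\|$. The images under $r_k$ of the two vectors $a_k\pm\eta_kb_k$ span a parallelogram of area at least $2\kappa\eta_k$. So one of the two vectors, say $v_k$, satisfies
\[
\|r_kv_k\|\geq\sqrt{2\kappa\eta_k}.
\]
On the other hand $r_kv_k+v_k\in\R p_k$. So the distance from $r_kv_k$ to $\R p_k$ equals that from $v_k$ to $\R p_k$, which is at most $2\eta_k$. It follows that $[r_kv_k]\to[p]$. Also $[v_k]\to[p]$ and $v_k\in\ker m'_k$. This contradicts case (b), and the proof is finished.
\end{proof}

A matrix is \emph{proximal} if it has a simple eigenvalue whose modulus exceeds that of all the others.

\begin{theorem}\label{thm:oneside}
There is a subgroup $L\subset\Sl(3,\Z)$ that contains a proximal matrix and acts minimally on $\PP^2$, but does not act minimally on the dual projective plane. No proper semigroup of $\Sl(3,\R)$ with nonempty interior is transitive on $\Sl(3,\R)/L$.
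\end{theorem}

\begin{proof}
Take a countable base of nonempty open sets of lines, and a sequence $\mathcal V_1,\mathcal V_2,\dots$ in which each member of the base appears infinitely often. We construct involutions $s_n=\tau_nq_n\phi_n-I$ in $\Sl(3,\Z)$, with $\|q_n\|=\|\phi_n\|=1$, such that:
\begin{itemize}
\item the group $\Gamma^{(n)}$ generated by $s_1,\dots,s_n$ is sparse;
\item $\tau_n\geq n$ and the line of $\phi_n$ belongs to $\mathcal V_n$;
\item any three or fewer of the $q_n$ are linearly independent.
\end{itemize}
Start with the trivial group $\Gamma^{(0)}$. Given $\Gamma^{(n-1)}$, Lemma \ref{lem:free} provides a free flag $(p,\ell)$ with rational directions, such that the line of $\ell$ is in $\mathcal V_n$ and $p$ is not in the span of any two or fewer of the previous $q_i$. Let $\tilde p$ and $\tilde\ell$ be the primitive integer positive multiples of $p$ and $\ell$. Let $\psi$ be an integer covector with $\psi\tilde p=2$. The matrices
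\[
r_k=\tilde p\,(k\tilde\ell+\psi)-I
\]
are involutions of determinant one, and they satisfy the hypotheses of Lemma \ref{lem:step}. We take $s_n=r_k$ with $k$ large. When $n=2$, the matrices $s_1r_k/t_k$ converge to $s_1p\ell$, which has rank one and nonzero trace. So we may also require that $s_1s_2$ be proximal.

Let $\Gamma$ be the union of the groups $\Gamma^{(n)}$. The compact sets $\cl\,Y(\Gamma^{(n)})$ are nonempty and decreasing. Their intersection is nonempty, closed, $\Gamma$-invariant and disjoint from the interior of $B$. So $\Gamma$ is not minimal on $\PP^2$.

Now let $m$ be a nonzero covector. We have $ms_n+m=\tau_n(mq_n)\phi_n$, and $mq_n=0$ for at most two values of $n$. So the span of $m\Gamma$ contains all but two of the $\phi_n$, and hence $m\Gamma$ contains a basis $m_1,m_2,m_3$. The numbers $\max_i|m_iq_n|$ are bounded away from zero. So for each $n$ one of the points $[m_is_n]$ is within $O(1/\tau_n)$ of $[\phi_n]$. Every line is an accumulation point of the sequence $[\phi_n]$, and therefore the orbit of $[m]$ is dense. Thus $\Gamma$ is minimal on the dual plane.

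The group $L$ of transposes of elements of $\Gamma$ has the required properties. For both simple roots of $\Sl(3,\R)$, the two flag manifolds in condition 3 of Theorem \ref{thm:spaces} are $\PP^2$ and its dual. That condition fails for $L$, which proves the last statement.
\end{proof}

\subsection{Labels of control sets}\label{sub:labels}

We return to an arbitrary $X=G/L$ and make the bijection of Theorem \ref{thm:order} explicit. The group $C(S)$ does not affect transitivity, but it is needed here.

Let $F=Z_\T/Z_\T^0$, which is a quotient of $C$, and let $F(S)=Z(S)/Z_\T^0$ be the image of $C(S)$. Define $\sigma:\Omega_\T\to F$ by $\sigma(n^-zn)=zZ_\T^0$. For $x,y\in X_S$ put
\[
F_{y,x}=\{\sigma(g):g\in\Omega_\T,\ gx=y\},\qquad F_x=F_{x,x}.
\]
By Theorem \ref{thm:order} and the definition of $\sigma$,
\begin{equation}\label{eq:F}
\D(x)\leq\D(y)\iff F_{y,x}\cap F(S)\neq\emptyset,\qquad F_{z'y,zx}=\sigma(z')F_{y,x}\sigma(z)^{-1}
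\end{equation}
for $z,z'\in Z_\T$. Let $\widehat L$ be the smallest algebraic subgroup of $G$ containing $L$, and denote the projection $G/L\to G/\widehat L$ by $x\mapsto\hat x$.

\begin{lemma}\label{lem:labels}
Let $x,y,y'\in X_S$.
\begin{enumerate}
\item $F_{y',y}F_{y,x}\subset F_{y',x}$. In particular $F_x$ is a subgroup of $F$.
\item $\hat y\in Z_\T\hat x$ if and only if $\D(y)=\D(zx)$ for some $z\in Z_\T$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $g_i=n_i^-z_in_i\in\Omega_\T$, with $g_1x=y$ and $g_2y=y'$. Take $t\in\mathcal R(S)\cap Z_\T^0$ fixing $y$. The set $N_\T^-Z_\T^0N_\T$ is open, contains $n_2$, and is invariant under right translation by $t$. So it contains $n_2t^kn_1^-=n_2(t^kn_1^-t^{-k})t^k$ for large $k$. Then $g_2t^kg_1$ belongs to $\Omega_\T$, takes $x$ to $y'$, and has image $\sigma(g_2)\sigma(g_1)$ under $\sigma$. This proves item 1.

Suppose that $\hat y\in Z_\T\hat x$, where $x=gL$ and $y=g'L$. Then $g'lg^{-1}\in\Omega_\T$ for some $l\in\widehat L$. By (P1) and the Zariski density of $\Ad(L)$ in $\Ad(\widehat L)$, this also holds for some $l\in L$. So there is $c\in F_{y,x}$, and by symmetry there is $c'\in F_{x,y}$. By item 1, $c^{-1}=(c'c)^{-1}c'\in F_{x,y}$. If $z\in Z_\T$ satisfies $\sigma(z)=c$, then (\ref{eq:F}) gives $\D(y)=\D(zx)$.

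Conversely, suppose that $\D(y)=\D(zx)$. By Theorem \ref{thm:order}, the orbits $P_\T\hat x$ and $P_\T\hat y$ have the same closure. Being locally closed, they coincide. So $\hat y=p\hat x$ for some $p\in P_\T$. Let $J$ be the stabilizer of $\hat x$ in $P_\T$, which is algebraic. Take $t,t'\in\mathcal R(S)$ fixing $x$ and $y$, respectively. Both $H_t$ and $\Ad(p^{-1})H_{t'}$ are hyperbolic elements of the Lie algebra of $J$. After multiplying $p$ on the right by an element of $J$, we may assume that they commute. By (P3), $\Ad(p^{-1})H_{t'}$ then belongs to the Lie algebra $\fz_\T$ of $Z_\T$. Write $p=nz'$, with $n\in N_\T$ and $z'\in Z_\T$. Then
\[
\Ad(n^{-1})H_{t'}\in\fz_\T\cap(H_{t'}+\fn_\T)=\{H_{t'}\}.
\]
By (P3), $n\in Z_\T$. So $n=1$ and $\hat y\in Z_\T\hat x$.
\end{proof}

\begin{theorem}\label{thm:labels}
The image of $X_S$ in $G/\widehat L$ is a finite union of $Z_\T$-orbits. Choose points $x_1,\dots,x_r\in X_S$, one over each of these orbits. Then the map $F(S)\sigma(z)F_{x_i}\mapsto\D(zx_i)$, with $z\in Z_\T$, is a bijection from
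\[
\bigsqcup_{i=1}^rF(S)\backslash F/F_{x_i}
\]
onto the set of control sets of $S$ on $G/L$.
\end{theorem}

\begin{proof}
After conjugating $L$, we may assume that $\fa$ contains a maximal abelian subalgebra of hyperbolic elements of the Lie algebra of $\widehat L$. Let $x=gL\in X_S$. Translating $x$ by $Z_\T$, we may assume that it is fixed by an element $t$ with $H=H_t\in\Lambda(S)$. Then $\Ad(gl)^{-1}H\in\fa$ for some $l\in\widehat L$. Elements of $\fa$ that are conjugate under $G$ are conjugate under $W$. So $gl\in G_HM_*\subset Z_\T M_*$. Thus each orbit in question contains a point $u\widehat L$, with $u\in M_*$. Since $M\subset Z_\T$, there are finitely many of them.

By Theorem \ref{thm:order} and Lemma \ref{lem:labels}, every control set has the form $\D(zx_i)$, for a unique $i$. By (\ref{eq:F}), $\D(zx_i)\leq\D(z'x_i)$ if and only if $\sigma(z)$ and $\sigma(z')$ lie in the same double coset. This condition is symmetric, so it is equivalent to $\D(zx_i)=\D(z'x_i)$.
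\end{proof}

\subsection{Examples}

\begin{example}
Let $L=AN$, so that $X\simeq K$ and $\widehat L\subset MAN$. The points $ub_0$, with $u\in M_*$, belong to $X_S$. By the Bruhat decomposition, the orbits in Theorem \ref{thm:labels} are indexed by $W_\T\backslash W$. The stabilizer of $ub_0$ is contained in $N^-AN$, so $F_{ub_0}$ is trivial. We get $[W:W_\T]\,[C:C(S)]$ control sets, which is the formula of \cite{ps}.

At the other extreme, let $L$ be Zariski dense. There is no control set if $\lambda(L)$ misses $\Lambda(S)$. Otherwise the control sets correspond to $F(S)\backslash F/F_x$, for any $x\in X_S$. By the proof of Theorem \ref{thm:labels}, no two of them are comparable.
\end{example}

\begin{example}
Let $G$ be simple of real rank one, $L$ a discrete subgroup and $S\neq G$. Then $\T=\emptyset$, $\Lambda(S)=\fa^+$, and both flag manifolds are the sphere at infinity of $G/K$. A nonelementary discrete group contains loxodromic elements and is minimal on its limit set. So $S$ is transitive on $G/L$ if and only if the limit set of $L$ is the whole sphere. In that case every invariant system with the rank condition is controllable on $G/L$, whether or not the volume is finite. In the other case, such a system is controllable on $G/L$ only if it is controllable on $G$.
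\end{example}

\begin{example}
Let $S_d\subset\Sl(d,\R)$ be the semigroup of matrices with positive entries. Its elements are proximal, by Perron's theorem. Conversely, a proximal matrix can be conjugated so that its leading left and right eigenvectors are positive, and then it has a power in $S_d$. By Proposition \ref{prop:adapted} and Lemma \ref{lem:cone}, the flag type of $S_d$ is $\PP^{d-1}$ and, in the standard coordinates of $\fa$,
\[
\Lambda(S_d)=\{\diag(a_1,\dots,a_d)\in\fa:a_1>a_j\text{ for all }j>1\}.
\]
So $S_d$ is transitive on $\Sl(d,\R)/L$ if and only if $L$ contains a proximal matrix and is minimal on $\PP^{d-1}$ and on its dual. For $d=3$, the group of Theorem \ref{thm:oneside} fails only the last of these conditions.
\end{example}

\begin{example}
Let $G=\Sl(2n,\R)$, with $n\geq2$, and let $L$ be the symplectic group. It is transitive on $\PP^{2n-1}$ and on its dual. It is not minimal on any other nontrivial flag manifold. Indeed, it preserves the sets of isotropic and of coisotropic subspaces, and the set of pairs $(v,v^\perp)$.

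The Jordan projections of $L$ have the form $\diag(a_1,\dots,a_n,-a_n,\dots,-a_1)$. For both projective flag types, $W_\T$ contains all permutations of the middle $2n-2$ entries. Averaging over them gives $\diag(a_1,0,\dots,0,-a_1)$. So a proper open semigroup $S$ is transitive on $G/L$ if and only if its flag type is $\PP^{2n-1}$ or its dual, and $S$ contains a conjugate of $\diag(a,1,\dots,1,a^{-1})$ for some $a>1$.

The semigroup $S_{2n}$ is therefore transitive on $G/L$. Now apply Proposition \ref{prop:realize} to a narrow cone around $\diag(2n-1,-1,\dots,-1)$. We obtain a semigroup with the same flag type and the same group $C(S)$ as $S_{2n}$, which is not transitive on $G/L$. So the cone cannot be omitted from Theorem \ref{thm:trans}.
\end{example}

\end{document}
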